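# A tight $\varepsilon^{-3.5}$ complexity bound for bounded-step regularized descent ascent algorithms on stochastic minimax problems with smooth concave samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xu proved that their regularized momentum descent ascent algorithm (FORMDA) finds an $\varepsilon$-stationary point of a stochastic nonconvex-concave minimax problem in $\tilde{\mathcal O}(\varepsilon^{-6.5})$ iterations. We determine how far this exponent can be lowered in their setting, where the feasible sets are compact, the variance is bounded, and every sample function is smooth and concave in the dual variable. For each small $\varepsilon$ we construct one problem, with dimension and primal diameter polynomial in $1/\varepsilon$, on which FORMDA needs $\Omega(\varepsilon^{-3.5})$ samples. This holds under every parameter rule, adaptive or randomized, whose step sizes do not exceed the inverse smoothness constants. It remains true for a class of linear gradient estimators that contains the online versions of SVRG, SARAH/SPIDER and PAGE. Conversely, FORMDA with new parameters and one sample per iteration needs only $\mathcal O(\varepsilon^{-3.5})$ iterations, also in the presence of convex nonsmooth terms. The lower bound concerns this family of algorithms, not all first-order methods.

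## 1 Introduction

This paper is about the stochastic minimax problem
$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ g(x,y)=\mathbb E_{\zeta\sim D}[G(x,y,\zeta)].\tag{1.1}
$$
Here $\mathcal X$ and $\mathcal Y$ are nonempty compact convex subsets of Euclidean spaces. Each sample function $G(\cdot,\cdot,\zeta)$ is $l$-smooth and concave in $y$, but need not be convex in $x$. We ask how many samples a descent ascent algorithm needs to reach a pair $(x,y)$ at which the projected gradient of $g$ has norm at most $\varepsilon$. This criterion is also called game stationarity.

The first guarantees for (1.1) were stated for the Moreau envelope of $\Phi(\cdot)=\max_{y\in\mathcal Y}g(\cdot,y)$. Lin et al. [2] proved a bound of $\mathcal O(\varepsilon^{-8})$ for stochastic gradient descent ascent (SGDA). Rafique et al. [3] and Zhang et al. [4] obtained $\tilde{\mathcal O}(\varepsilon^{-6})$ and $\mathcal O(\varepsilon^{-6})$ with multi-loop methods. For game stationarity, Zhang and Xu [1] added a vanishing dual regularization to the Acc-MDA algorithm of Huang et al. [5], which uses the STORM estimator [6]. They showed that the resulting single-loop algorithm, FORMDA, needs $\tilde{\mathcal O}(\varepsilon^{-6.5})$ iterations, and asked whether a single loop can do better. Zhang et al. [7] reached $\mathcal O(\varepsilon^{-4.5})$ with VR-SPDE, a single-loop extragradient method with a moving proximal center. Their result needs only mean-square smoothness and concavity of $g$.

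These results do not say what regularization and variance reduction, the two ingredients of FORMDA, can achieve on their own. We show that the exponent is $3.5$. Let $\Delta$ bound the initial gap of $\Phi$, and let $M$ bound both the noise level and $l\max_{y\in\mathcal Y}\|y\|$.

* **Lower bound (Theorem 2.1).** Consider regularized descent ascent with any linear estimator of the form given in Algorithm 1. Suppose that the primal step size is at most $1/l$ and the dual step size is at most $1/(l+\rho_k)$, where $\rho_k$ is the regularization parameter. For small $\varepsilon$, a single problem forces every such algorithm to draw $\Omega(l\Delta M^{3/2}\varepsilon^{-7/2})$ samples. Step sizes, regularization, momentum and batch sizes may all be adaptive and random. The dimensions of the problem and the diameter of $\mathcal X$ grow polynomially in $1/\varepsilon$.
* **Upper bound (Theorems 3.1 and 3.2).** Under the assumptions of [1], FORMDA with batch size one and new parameters needs $\mathcal O((l\Delta+M^2)M^{3/2}\varepsilon^{-7/2})$ iterations for $\varepsilon\le M$, whatever the dimensions and the diameter of $\mathcal X$. A schedule that does not depend on $\varepsilon$ loses only logarithmic factors.

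The bounds agree up to an absolute constant when $l\Delta\ge M^2$. On the problem class of [1], the upper bound improves the exponent of [1] by three and that of [7] by one. It uses the concavity of the individual samples, which is part of the formulation in [1] but is not used in the analysis there.

### 1.1 Related Works

Several oracle lower bounds are known for the stationarity of $\Phi$. Wu et al. [8] proved a bound of $\Omega(\varepsilon^{-6})$ for zero-respecting algorithms under bounded variance. Song and Xu [9] obtained the same order under mean-square smoothness. Zhang et al. [10] treated the strongly concave case, and Pan et al. [11] studied exact gradients. The $\varepsilon^{-6}$ bounds concern a stronger criterion than ours and do not apply here.

Closer to our result are lower bounds for particular algorithms. Mahdavinia et al. [12] gave tight analyses of gradient descent ascent and its extragradient and optimistic variants. Li et al. [13] showed that the $\mathcal O(\varepsilon^{-4})$ bound for deterministic regularized descent ascent [14] is tight when the primal step size has order $\rho^2$. Our upper bound uses the larger order $\rho^{3/2}$. Ha [15] found the complexity of SGDA with a fixed step size ratio and nonincreasing step sizes on nonconvex-PL problems. None of these results covers variance reduction or adaptive regularization.

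Our construction borrows two ideas. Long tracks of slope $\varepsilon$ are standard in nonconvex lower bounds [17]. Drori and Shamir [16] combined such a track with mutually orthogonal noise directions to obtain lower bounds for SGD, including adaptive variants. We add primal noise that is renewed whenever the dual iterate turns, and barriers that open only after this noise has been averaged out.

The upper bound uses a form of cocoercivity [19], which Nguyen et al. [20] applied to recursive estimators with convex samples. Combinations of the objective with squared residuals appear in the potential function of [7]. Li et al. [18] showed, for local convergence in the strongly concave case, that the ratio of the step sizes need only be of the order of the condition number.

**Notations.** All norms are Euclidean, and matrices carry the Frobenius inner product. The projection onto a set $\mathcal C$ is $\mathcal P_{\mathcal C}$. We write $z=(x,y)$ and $\sigma_y=\max_{y\in\mathcal Y}\|y\|$. In theorems and proofs, $\mathcal O(\cdot)$ hides absolute constants only.

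Section 2 defines the family of algorithms and proves the lower bound. Section 3 shows that FORMDA attains it, and Section 4 concludes.

## 2 A Lower Bound for Regularized Descent Ascent Algorithms

Let $\zeta_1,\zeta_2,\dots$ be independent samples from $D$. At iteration $k$, an algorithm takes the next few samples, whose indices form a set $I_k$. It may evaluate their gradients at any of $z_1,\dots,z_k$, and it may keep all earlier evaluations. The available gradients $\nabla G(z_i,\zeta_\nu)$ are thus indexed by
$$
\mathcal E_k=\{(i,\nu):\ \nu\in I_j\text{ for some }j\text{ with }1\le i\le j\le k\}.
$$

---

**Algorithm 1** Regularized descent ascent with a linear estimator

**Step 1:** Input $z_1=(x_1,y_1)\in\mathcal X\times\mathcal Y$ and set $k=1$.

**Step 2:** Take a nonempty finite batch $I_k$, choose $\rho_k\ge0$, and form
$$
v_k=\sum_{(i,\nu)\in\mathcal E_k}a^k_{i\nu}\nabla_xG(z_i,\zeta_\nu),\qquad
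w_k=\sum_{(i,\nu)\in\mathcal E_k}\bar a^k_{i\nu}\nabla_yG(z_i,\zeta_\nu)-\rho_ky_k,
$$
with coefficients in $[-1,1]$ that satisfy
$$
\sum_\nu a^k_{i\nu}=\sum_\nu\bar a^k_{i\nu}=\begin{cases}1,&i=k,\\0,&i<k.\end{cases}\tag{2.1}
$$

**Step 3:** Choose $\alpha_k\in[0,1/l]$, $\beta_k\in[0,1/(l+\rho_k)]$ and $\eta_k\in[0,1]$, and set
$$
\begin{aligned}
x_{k+1}&=(1-\eta_k)x_k+\eta_k\mathcal P_{\mathcal X}(x_k-\alpha_kv_k),\\
y_{k+1}&=(1-\eta_k)y_k+\eta_k\mathcal P_{\mathcal Y}(y_k+\beta_kw_k).
\end{aligned}
$$

**Step 4:** Increase $k$ by one and return to Step 2.

---

Every choice in Algorithm 1 may depend on $\varepsilon$, on everything observed so far, and on internal randomness. Condition (2.1) says that the estimators are exact when there is no noise.

Let $\nabla G(z;I)$ be the average gradient over a batch $I$. FORMDA [1] is the case
$$
\begin{aligned}
v_k&=\nabla_xG(z_k;I_k)+(1-\gamma_{k-1})\,[v_{k-1}-\nabla_xG(z_{k-1};I_k)],\\
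w_k+\rho_ky_k&=\nabla_yG(z_k;I_k)+(1-\theta_{k-1})\,[w_{k-1}+\rho_{k-1}y_{k-1}-\nabla_yG(z_{k-1};I_k)],
\end{aligned}\tag{2.2}
$$
where $\gamma_0=\theta_0=1$, $\gamma_k,\theta_k\in(0,1]$, and $|I_k|=b$ and $\beta_k=\beta$ are constant. Unrolling (2.2) gives coefficients in $[-1,1]$ that satisfy (2.1). The step sizes analyzed in [1] lie in the ranges of Step 3.

Within these ranges, Algorithm 1 also contains SGDA, Acc-MDA, and descent ascent with the online versions of SVRG [21], SARAH/SPIDER [20, 22] or PAGE [23]. Alternating updates and inner ascent loops correspond to setting some $\alpha_k$ or $\beta_k$ to zero.

We use the assumptions and the stationarity measure of [1].

**Assumption 2.1.** For every $\zeta$, the function $G(\cdot,\cdot,\zeta)$ is continuously differentiable and concave in $y$. Each of $\nabla_xG$ and $\nabla_yG$ is $l$-Lipschitz in $x$ for fixed $y$, and $l$-Lipschitz in $y$ for fixed $x$.

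**Assumption 2.2.** At every point of $\mathcal X\times\mathcal Y$, the vectors $\nabla_xG$ and $\nabla_yG$ have means $\nabla_xg$ and $\nabla_yg$, and each has variance at most $\delta^2$.

**Definition 2.1.** For $\alpha,\beta>0$, the stationarity gap is
$$
\nabla\mathcal G^{\alpha,\beta}(z)=\begin{pmatrix}\alpha^{-1}\big(x-\mathcal P_{\mathcal X}(x-\alpha\nabla_xg(z))\big)\\ \beta^{-1}\big(y-\mathcal P_{\mathcal Y}(y+\beta\nabla_yg(z))\big)\end{pmatrix}.
$$

**Definition 2.2.** The class $\mathcal F(l,\Delta,M)$ consists of all problems (1.1), in any finite dimensions and with a given starting point $z_1$, that satisfy Assumptions 2.1 and 2.2 and
$$
\Phi(x_1)-\min_{\mathcal X}\Phi\le\Delta,\qquad \max\{\delta,\,l\sigma_y\}\le M.
$$

Replacing $G(z,\zeta)$ by $lM^{-2}G(Mz/l,\zeta)$ maps $\mathcal F(l,\Delta,M)$ onto $\mathcal F(1,l\Delta/M^2,1)$. It multiplies the step sizes by $l$, divides $\rho_k$ by $l$, and divides the stationarity gap by $M$. **In all lemmas and proofs we therefore take $l=M=1$.**

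### 2.1 The hard instance

Let $0<\varepsilon\le10^{-8}\min\{1,\Delta\}$, and set
$$
\mu=20\varepsilon,\qquad\lambda=10\sqrt\mu,\qquad N=\Big\lfloor\frac{\Delta}{9\mu\lambda}\Big\rfloor,\qquad n=\Big\lfloor\frac N{(32\mu)^2}\Big\rfloor,\qquad d=100n^6.
$$
Then $\lambda\le1/200$, $N\ge1$ and $n\ge10^{-11}\Delta\varepsilon^{-7/2}$.

Let $\mathcal Y$ be the unit ball of $\mathbb R^{N+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_N$. We write the primal variable as $x=\lambda(u,q)$, where $u$ is a scalar and $q$ is a $d\times(N+1)$ matrix, and let
$$
\mathcal X=\{\lambda(u,q):\ 0\le u\le8N+1,\ \|q\|\le n^3/\lambda\}.
$$
The starting point is $z_1=0$.

Divide $[0,8N]$ into $N$ cells of length $8$. A point of cell $j$ is $u=8(j-1)+\omega$, where $\omega\in[0,8]$ is its *position*. Let $S(\omega)=3\omega^2-2\omega^3$ on $[0,1]$ and $S(\omega)=1$ on $[1,8]$. On cell $j$, define
$$
\phi(u)=j-1+S(\omega),\qquad c(u)=\cos\big(\tfrac\pi2S(\omega)\big)\mathbf e_{j-1}+\sin\big(\tfrac\pi2S(\omega)\big)\mathbf e_j.
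$$
Define $B$ by $B(0)=0$ and by letting $B'$ interpolate the following values linearly in each cell.

| $\omega$ | 0 | 2 | 3 | 4 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $B'$ | 0 | 0 | 4 | 4 | −4 | −4 | 0 |

Extend $\phi$, $c$ and $B$ as constants to $[8N,8N+1]$. Both $c$ and $B$ have Lipschitz derivatives, and almost everywhere
$$
\|c\|=1,\quad\|c'\|\le3,\quad\|c''\|\le15,\quad0\le B\le8,\quad|B'|\le4,\quad|B''|\le4.
$$
Moreover, $B$ vanishes at positions in $[0,2]$, and $c'$ vanishes at positions in $[1,8]$.

With $\psi(q)=\|q\|^2/(1+\|q\|^2)$, the objective is
$$
g(x,y)=\mu\langle c(u),y\rangle-\frac\mu2\|y\|^2+\mu\lambda\Big[-u+\sqrt{1+\|q\|^2}+B(u)\big(1-\langle c(u),y\rangle+\psi(q)\big)\Big].\tag{2.3}
$$
A sample $\zeta=(m,\varsigma)$ is uniform on $\{1,\dots,d\}\times\{-1,1\}$. Let $[y]_m$ be the matrix whose $m$th row is $y^\top$ and whose other rows are zero. Set
$$
G(x,y,\zeta)=g(x,y)+\frac{\lambda\varsigma}2\,\langle q,[y]_m\rangle.\tag{2.4}
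$$

The coordinate $u$ moves along a track of slope $\mu$. At the start of each cell, the dual maximizer turns to a new direction. The barrier $B$ then stops $u$ until $y$ has followed and $q$ is small. The matrix $q$ collects the error of the primal estimator, and keeping it small after a turn takes $\Omega(\varepsilon^{-2})$ new samples. Each cell lowers $\Phi$ by only $\Theta(\varepsilon^{3/2})$.

Write $\nabla_xg=(g_u,g_q)$. Since $Bc'=0$,
$$
g_u=\frac\mu\lambda\langle c'(u),y\rangle+\mu\Big[-1+B'(u)\big(1-\langle c(u),y\rangle+\psi(q)\big)\Big],\tag{2.5}
$$
$$
g_q=\mu\Big(\frac1{\sqrt{1+\|q\|^2}}+\frac{2B(u)}{(1+\|q\|^2)^2}\Big)q,\qquad\nabla_yg=\mu\big(1-\lambda B(u)\big)c(u)-\mu y.\tag{2.6}
$$
Using $\mu=\lambda^2/100$, we get on $\mathcal X\times\mathcal Y$
$$
\frac{|g_u|}\lambda\le\frac{3+13\lambda}{100}\le\frac14,\qquad\mu\sqrt{\psi(q)}\le\|g_q\|\le9\mu.\tag{2.7}
$$

**Lemma 2.1.** *The problem (2.3)–(2.4) belongs to $\mathcal F(1,\Delta,1)$.*

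*Proof.* We have $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le2$, and the Hessian of $\sqrt{1+\|q\|^2}$ has norm at most $1$. Hence the $(u,u)$, $(u,q)$ and $(q,q)$ blocks of $\nabla^2_{xx}g$ have norms at most $(15+12\lambda)/100$, $4\lambda/100$ and $17\lambda/100$ almost everywhere. Also,
$$
\|\nabla^2_{xy}g\|\le3\lambda/100+4\mu\le1/2,\qquad\nabla^2_{yy}g=-\mu I.
$$
The noise term in (2.4) is a bilinear form in $(x,y)$ of norm $1/2$. This gives Assumption 2.1.

The noise has mean zero. Its $x$-gradient has norm at most $1/2$, and its $y$-gradient has mean square $\lambda^2\|q\|^2/(4d)\le1$. This gives Assumption 2.2 with $\delta=1$.

The maximizer in $y$ is $(1-\lambda B(u))c(u)\in\mathcal Y$, so
$$
\Phi(x)=\frac\mu2\big(1+\lambda^2B(u)^2\big)+\mu\lambda\Big[-u+\sqrt{1+\|q\|^2}+B(u)\psi(q)\Big]\ge\Phi(0)-\mu\lambda u.
$$
Finally, $\mu\lambda u\le9N\mu\lambda\le\Delta$. $\square$

The next property of the curve $c$ will imply that a lagging dual iterate never slows $u$ down during a turn.

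**Lemma 2.2.** *If $\phi(u')\le\phi(u)$, then $\langle c'(u),c(u')\rangle\le0$.*

*Proof.* We may assume that $u$ has position $\omega\in(0,1)$ in some cell $j$, since otherwise $c'(u)=0$. With $\vartheta=\frac\pi2S(\omega)$, the vector $c'(u)$ is a positive multiple of $-\sin\vartheta\,\mathbf e_{j-1}+\cos\vartheta\,\mathbf e_j$.

If $\phi(u')\le j-1$, then $c(u')$ has nonnegative entries and is orthogonal to $\mathbf e_j$, which gives the claim. Otherwise $u'$ lies in cell $j$ with an angle $\vartheta'\le\vartheta$, and the inner product is a positive multiple of $\sin(\vartheta'-\vartheta)\le0$. $\square$

### 2.2 Complexity analysis

Write $\zeta_\nu=(m_\nu,\varsigma_\nu)$, and let $\mathcal A$ be the event that $m_1,\dots,m_n$ are distinct. Then
$$
\mathbb P(\mathcal A)\ge1-\frac{n^2}{2d}\ge0.99.
$$
In the next three lemmas we fix an outcome in $\mathcal A$ and a run of Algorithm 1 on (2.3)–(2.4). The argument applies to each run separately, so it does not matter how the parameters were chosen.

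Let $K$ be the largest index with $|I_1|+\dots+|I_{K-1}|<n$. Then $K\le n$. Let $\bar K$ be the first $k\le K$ with $u_k\ge8N$, or $\bar K=K$ if there is none. Put $h_k=\eta_k\alpha_k\in[0,1]$. We first show that the noise enters only the update of $q$.

**Lemma 2.3.** *For $k<\bar K$, no projection in Step 3 is active, and*
$$
u_{k+1}=u_k-\frac{h_k}\lambda g_u(z_k),\qquad q_{k+1}=q_k-\frac{h_k}\lambda\big(g_q(z_k)+\Xi_k\big),\tag{2.8}
$$
*where $\Xi_k=\frac12\sum_{(i,\nu)\in\mathcal E_k}a^k_{i\nu}\varsigma_\nu[y_i]_{m_\nu}$. For $k\le\bar K$, we have $\|q_k\|\le(k-1)n^2/\lambda$ and*
$$
\langle c'(u_k),y_k\rangle\le0.\tag{2.9}
$$

*Proof.* We show by induction on $k\le\bar K$ that:

(a) $\|q_k\|\le(k-1)n^2/\lambda$, and every nonzero row of $q_k$ has index $m_\nu$ for some $\nu\in I_1\cup\dots\cup I_{k-1}$;

(b) $y_k$ is a nonnegative linear combination of $c(u_1),\dots,c(u_{k-1})$;

(c) $\phi(u_1)\le\dots\le\phi(u_k)$.

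By Lemma 2.2, (b) and (c) imply (2.9). All three statements hold for $k=1$. Assume that they hold up to some $k<\bar K$.

If $(i,\nu)\in\mathcal E_k$, then $\zeta_\nu$ was drawn at iteration $i$ or later. By (a) and the definition of $\mathcal A$, row $m_\nu$ of $q_i$ is zero. Hence $\nabla_yG(z_i,\zeta_\nu)=\nabla_yg(z_i)$, and (2.1) gives
$$
v_k=\big(g_u(z_k),\,g_q(z_k)+\Xi_k\big),\qquad w_k=\nabla_yg(z_k)-\rho_ky_k.
$$

Since $|\mathcal E_k|\le n^2$, we have $\|g_q(z_k)+\Xi_k\|\le9\mu+n^2/2\le n^2$. As $k\le n$, the projection of $q$ is inactive. The matrix $g_q(z_k)$ is a multiple of $q_k$, so (a) holds for $k+1$.

By (2.6),
$$
y_k+\beta_kw_k=\big(1-\beta_k(\mu+\rho_k)\big)y_k+\beta_k\mu\big(1-\lambda B(u_k)\big)c(u_k).
$$
The two coefficients are nonnegative and their sum is at most one. So this point lies in $\mathcal Y$, and (b) holds for $k+1$.

By (2.7), the unprojected step changes $u$ by at most $1/4$. We have $1-\langle c,y\rangle+\psi\ge0$. By (2.5) and (2.9), the step can therefore decrease $u$ only if $B'(u_k)>0$, that is, only from a position in $(2,5)$. Such a step ends at a position above $7/4$ in the same cell, and leaves $\phi$ unchanged. Since $u_k<8N$, the projection of $u$ is inactive in either case, and (c) holds for $k+1$. $\square$

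We now show that the algorithm meets no stationary point before the end of the track.

**Lemma 2.4.** *If $k\le\bar K$ and $u_k<8N$, then $\|\nabla\mathcal G^{\alpha,\beta}(z_k)\|>\varepsilon$ for all $\alpha,\beta\in(0,1]$.*

*Proof.* The feasibility arguments in the preceding proof also apply to the exact gradient step from $z_k$, with $\Xi_k$ and $\rho_k$ replaced by zero. So the projections in Definition 2.1 are inactive, and $\|\nabla\mathcal G^{\alpha,\beta}(z_k)\|=\|\nabla g(z_k)\|$.

Suppose that this norm is at most $\varepsilon=\mu/20$. Then (2.7) gives $\psi(q_k)\le1/400$, and (2.6) gives
$$
1-\langle c(u_k),y_k\rangle\le\|c(u_k)-y_k\|\le\frac1{20}+8\lambda\le0.09.
$$
By (2.5) and (2.9), $g_u(z_k)\le\mu(-1+4\cdot0.1)<-\varepsilon$, a contradiction. $\square$

It remains to bound the cost of crossing one cell. Let $k_j$ be the first index with $u_k\ge8j$, so that $k_0=1$.

**Lemma 2.5.** *If $1\le j\le N$ and $k_j\le\bar K$, then at least $(32\mu)^{-2}$ samples are drawn in iterations $k_{j-1},\dots,k_j-1$.*

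*Proof.* Let $J$ be the set of indices of these samples, and suppose that $|J|<(32\mu)^{-2}$. Define
$$
\Lambda=\sum_{\nu\in J}\varsigma_\nu[\mathbf e_j]_{m_\nu},\qquad\text{so that}\quad\|\Lambda\|=\sqrt{|J|}<\frac1{32\mu}.
$$
Let $k_{j-1}\le k<k_j$. If $(i,\nu)\in\mathcal E_k$ and $\nu\notin J$, then $i<k_{j-1}$. In that case $\langle y_i,\mathbf e_j\rangle=0$, by statement (b) in the proof of Lemma 2.3. Since the rows $m_\nu$ are distinct, (2.1) gives
$$
\langle\Lambda,\Xi_k\rangle=\frac12\sum_{(i,\nu)\in\mathcal E_k,\ \nu\in J}a^k_{i\nu}\langle y_i,\mathbf e_j\rangle=\frac12\sum_{(i,\nu)\in\mathcal E_k}a^k_{i\nu}\langle y_i,\mathbf e_j\rangle=\frac12\langle y_k,\mathbf e_j\rangle.
$$
Thus this component of the error is the same for every estimator. By (2.7), $|\langle\Lambda,g_q(z_k)\rangle|\le9/32\le3/8$. So (2.8) yields
$$
\langle\Lambda,q_k-q_{k+1}\rangle\ge\frac{h_k}{8\lambda}\big(4\langle y_k,\mathbf e_j\rangle-3\big).\tag{2.10}
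$$

Put $\omega_k=u_k-8(j-1)$. If $\omega_k\in[3,4]$, then $c(u_k)=\mathbf e_j$, $c'(u_k)=0$ and $B'(u_k)=4$. Hence
$$
\omega_{k+1}-\omega_k=\frac{h_k\mu}\lambda\big(4\langle y_k,\mathbf e_j\rangle-3-4\psi(q_k)\big)\le8\mu\,\langle\Lambda,q_k-q_{k+1}\rangle,\tag{2.11}
$$
where the inequality follows from (2.10). If in addition $\omega_{k+1}>\omega_k$, then the equality in (2.11) forces $\psi(q_k)<1/4$, and so $\|q_k\|<1$.

Let $k''$ be the first index with $\omega_{k''+1}>4$, and let $k'$ be the last index $k\le k''$ with $\omega_k\le13/4$. Each step has length at most $1/4$, so $\omega_{k'}>3$ and $\omega_{k''}>15/4$. It follows that $k_{j-1}\le k'<k''<k_j$ and that $\omega_k\in[3,4]$ for $k'\le k\le k''$.

Both step $k'$ and step $k''$ increase $\omega$. Therefore $\|q_{k'}\|<1$ and $\|q_{k''}\|<1$. Summing (2.11) over $k'\le k<k''$ gives
$$
\frac12<\omega_{k''}-\omega_{k'}\le8\mu\,\langle\Lambda,q_{k'}-q_{k''}\rangle\le16\mu\|\Lambda\|<\frac12,
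$$
a contradiction. $\square$

**Theorem 2.1.** *Let $l,\Delta,M>0$ and $0<\varepsilon\le10^{-8}\min\{M,l\Delta/M\}$. There is a problem in $\mathcal F(l,\Delta,M)$, with dimensions and primal diameter polynomial in $1/\varepsilon$, that has the following property. For every instance of Algorithm 1, with probability at least $0.99$,*
$$
\|\nabla\mathcal G^{\alpha,\beta}(x_k,y_k)\|>\varepsilon
$$
*for all $\alpha,\beta\in(0,1/l]$ and all $k$ such that*
$$
|I_1|+\dots+|I_{k-1}|<10^{-11}\,\frac{l\Delta M^{3/2}}{\varepsilon^{7/2}}.
$$

*Proof.* After rescaling, take the problem of Section 2.1, which is admissible by Lemma 2.1. Suppose that $\mathcal A$ occurs. If $u_{\bar K}\ge8N$, then Lemma 2.5 shows that at least $N(32\mu)^{-2}\ge n$ samples were drawn before iteration $\bar K$. This contradicts $\bar K\le K$.

Hence $\bar K=K$, and $u_k<8N$ for all $k\le K$. The claim follows from Lemma 2.4 and $n\ge10^{-11}\Delta\varepsilon^{-7/2}$. $\square$

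**Remark 2.1.** The proof uses the bound on $\beta_k$ only through $\beta_k(\mu+\rho_k)\le1$. It therefore allows $\eta_k=1$ and $\beta_k=1/(\mu+\rho_k)$, which on this instance maximizes the regularized function in $y$ exactly. So exact dual maximization does not avoid the lower bound.

**Remark 2.2.** Theorem 2.1 is not a lower bound for all first-order methods. The first cell already contains $\varepsilon$-stationary points, at which $y$ is slightly ahead of $c(u)$. For example, take $u=1/2$, $q=0$ and $y=\sqrt{1-\tau^2}\,c+\tau c'/\|c'\|$ with $\tau=\lambda/\|c'\|$. Inequality (2.9) keeps Algorithm 1 away from such points. The theorem does not cover extragradient steps, primal proximal centers, estimators that violate (2.1), or the reuse of a sample at later iterates.

## 3 A Matching Upper Bound for FORMDA

With the parameters of [1], the exponent $6.5$ cannot be lowered. Indeed, take $G=-\frac l2(y-1)^2$ on $\mathcal Y=[0,1]$ and $y_1=0$. Induction gives $y_k\le l/(l+\rho_k)$, so the stationarity gap is at least $l\rho_k/(l+\rho_k)$. In [1] this has order $k^{-2/13}$.

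We keep the algorithm and change the parameters. Let $\{t_k\}$ be a positive sequence with
$$
t_1=\tfrac1{10},\qquad0\le t_{k+1}^{-6}-t_k^{-6}\le1.\tag{3.1}
$$
With $a=1/40$ and any batch size $b\ge1$, set
$$
\eta_k=1,\quad\beta=\frac1{12l},\quad\rho_k=l\,t_k^2,\quad\alpha_k=\frac{a\,t_k^3}l,\quad\gamma_k=t_k^4,\quad\theta_k=t_k^5.\tag{3.2}
$$
The analysis in [1] tracks the distance from $y_k$ to the regularized maximizer. We instead compare the lengths of consecutive steps.

### 3.1 Complexity analysis

We may assume that $\mathcal X$ and $\mathcal Y$ have nonempty interiors. Otherwise we restrict the problem to their affine hulls, taking as the new dual origin the point of the hull closest to $0$. This removes only gradient components that the projections ignore. It changes $\|y\|^2$ by a constant and does not increase $l$, $\delta$ or $\sigma_y$.

Let $g_k=g-\frac{\rho_k}2\|y\|^2$. Define the steps, the estimation errors and the sampled gradient differences by
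$$
\begin{aligned}
s_k&=x_{k+1}-x_k,&e_k&=v_k-\nabla_xg(z_k),&A_k&=\nabla_xG(z_{k+1};I_{k+1})-\nabla_xG(z_k;I_{k+1}),\\
r_k&=y_{k+1}-y_k,&p_k&=w_k-\nabla_yg_k(z_k),&B_k&=\nabla_yG(z_{k+1};I_{k+1})-\nabla_yG(z_k;I_{k+1}).
\end{aligned}
$$
Let $\bar r_1=r_1$ and $\bar r_{k+1}=r_k+\beta(w_{k+1}-w_k)$. We will bound the quantities
$$
U_k=\mathbb E\|s_k/\alpha_k\|^2,\quad R_k=\mathbb E\|\bar r_k\|^2,\quad E_k=\mathbb E\|e_k\|^2,\quad P_k=\mathbb E\|p_k\|^2,\quad Q_k=\mathbb E\|B_k\|^2.
$$
They are finite by compactness and Assumption 2.2. We have $E_1,P_1\le1$, $\|y_k\|\le1$ and $\|r_k\|\le2$. By (3.1), $t_{k+1}^6\ge t_k^6(1-t_k^6)$, and hence
$$
0\le\rho_k-\rho_{k+1}\le t_k^8.\tag{3.3}
$$

The first lemma is the only place where the concavity of the individual samples is needed.

**Lemma 3.1.** *Under Assumption 2.1, for all $k\ge1$,*
$$
2\langle B_k,r_k\rangle-2\langle A_k,s_k\rangle\le4\|s_k\|^2-\|B_k\|^2.
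$$

*Proof.* Suppose first that $G(\cdot\,;I_{k+1})$ is twice continuously differentiable. Let $H_{xx}$, $H_{xy}$ and $-W$ be the blocks of its Hessian, averaged over the segment $[z_k,z_{k+1}]$. Then $\|H_{xx}\|\le1$, $\|H_{xy}\|\le1$, $0\preceq W\preceq I$, and
$$
A_k=H_{xx}s_k+H_{xy}r_k,\qquad B_k=H_{xy}^\top s_k-Wr_k.
$$
The mixed terms cancel, so
$$
\langle B_k,r_k\rangle-\langle A_k,s_k\rangle\le\|s_k\|^2-\langle r_k,Wr_k\rangle.
$$
Since $W^2\preceq W$, we also have $\|B_k\|^2\le2\|s_k\|^2+2\langle r_k,Wr_k\rangle$. These two inequalities give the claim.

In general, mollify the function near a segment with interior endpoints. This preserves concavity and the Lipschitz bounds, and the gradients converge. The inequality extends to boundary points by continuity. $\square$

Next we compare consecutive projected steps. The projections satisfy, for all $x\in\mathcal X$ and $y\in\mathcal Y$,
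$$
\langle v_k+s_k/\alpha_k,\,x-x_{k+1}\rangle\ge0,\qquad\langle w_k-12r_k,\,y-y_{k+1}\rangle\le0.\tag{3.4}
$$

**Lemma 3.2.** *For all $k\ge1$,*
$$
\Big\|\frac{s_{k+1}}{\alpha_{k+1}}\Big\|\le\Big\|\frac{s_k}{\alpha_k}-(v_{k+1}-v_k)\Big\|,\qquad\|r_{k+1}\|\le\|\bar r_{k+1}\|,\qquad\langle w_{k+1},r_{k+1}\rangle\le12\|\bar r_{k+1}\|^2.
$$

*Proof.* Apply (3.4) at iteration $k+1$ with the point $z_{k+1}$, and at iteration $k$ with the point $z_{k+2}$. This gives
$$
\frac{\|s_{k+1}\|^2}{\alpha_{k+1}}\le-\langle v_{k+1},s_{k+1}\rangle\le\Big\langle\frac{s_k}{\alpha_k}-(v_{k+1}-v_k),\,s_{k+1}\Big\rangle,
$$
$$
12\|r_{k+1}\|^2\le\langle w_{k+1},r_{k+1}\rangle\le12\langle\bar r_{k+1},r_{k+1}\rangle.
$$
The three claims follow from the Cauchy–Schwarz inequality. $\square$

In particular, $\mathbb E\|r_k\|^2\le R_k$ for all $k$. In the next three lemmas we assume (3.1), (3.2) and Assumptions 2.1 and 2.2. The first is the usual recursion for the STORM estimator [6], except that we keep $Q_k$ instead of bounding it by the step lengths.

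**Lemma 3.3.** *For all $k\ge1$,*
$$
E_{k+1}\le(1-t_k^4)E_k+2t_k^8+4\alpha_k^2U_k+4R_k,\tag{3.5}
$$
$$
P_{k+1}\le(1-t_k^5)P_k+2t_k^{10}+2Q_k.\tag{3.6}
$$

*Proof.* Let $\mathbb E_k$ denote expectation conditional on the first $k$ batches, which determine $z_{k+1}$. Put $(\xi_k,\xi_k')=\nabla G(z_k;I_{k+1})-\nabla g(z_k)$. By (2.2),
$$
\begin{aligned}
v_{k+1}-v_k&=A_k+\gamma_k(\xi_k-e_k),\\
w_{k+1}-w_k&=B_k-\rho_kr_k+(\rho_k-\rho_{k+1})y_{k+1}+\theta_k(\xi_k'-p_k).
\end{aligned}\tag{3.7}
$$
Consequently,
$$
\begin{aligned}
e_{k+1}&=(1-\gamma_k)e_k+\gamma_k\xi_k+(A_k-\mathbb E_kA_k),\\
p_{k+1}&=(1-\theta_k)p_k+\theta_k\xi_k'+(B_k-\mathbb E_kB_k).
\end{aligned}\tag{3.8}
$$
The last two terms in each line have conditional mean zero. Take squared norms and expectations, and use $\mathbb E_k\|\xi_k\|^2\le1$, $\mathbb E_k\|\xi_k'\|^2\le1$ and $\|A_k\|\le\|s_k\|+\|r_k\|$. $\square$

The following recursion is the main estimate. It bounds both the dual movement and the noise entering the dual estimator by the primal movement.

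**Lemma 3.4.** *For all $k\ge1$,*
$$
\begin{aligned}
t_k^2R_k+\tfrac23Q_k\le{}&\alpha_k(U_k-U_{k+1})+12(R_k-R_{k+1})\\
&+6\alpha_k^2U_k+2t_k^8E_k+5t_k^8P_k+2t_k^{10}.
\end{aligned}\tag{3.9}
$$

*Proof.* Write $t=t_k$ and $\alpha=\alpha_k$. By Lemma 3.2 and (3.7),
$$
\begin{aligned}
\alpha(U_{k+1}-U_k)&\le-2\mathbb E\langle A_k,s_k\rangle+2t^4\,\mathbb E\langle e_k,s_k\rangle+\alpha\big[4\alpha^2U_k+4R_k+2t^8(1+E_k)\big]\\
&\le-2\mathbb E\langle A_k,s_k\rangle+2\alpha^2U_k+\tfrac16t^2R_k+2t^8E_k+t^{10}.
\end{aligned}\tag{3.10}
$$
The second line uses $2t^4\langle e_k,s_k\rangle\le t^8\|e_k\|^2+\|s_k\|^2$ and $4\alpha\le t^2/6$.

For the dual step, the definition of $\bar r_{k+1}$ gives
$$
12R_{k+1}=12\,\mathbb E\|r_k\|^2+2\mathbb E\langle w_{k+1}-w_k,r_k\rangle+\tfrac1{12}\mathbb E\|w_{k+1}-w_k\|^2.
$$
By (3.3), (3.7) and Young's inequality,
$$
\begin{aligned}
2\mathbb E\langle w_{k+1}-w_k,r_k\rangle&\le2\mathbb E\langle B_k,r_k\rangle-\tfrac32t^2\,\mathbb E\|r_k\|^2+4t^{14}+4t^8P_k,\\
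\tfrac1{12}\mathbb E\|w_{k+1}-w_k\|^2&\le\tfrac13\big[Q_k+t^4\,\mathbb E\|r_k\|^2+t^{16}+t^{10}(1+P_k)\big].
\end{aligned}
$$
The total coefficient of $\mathbb E\|r_k\|^2$ is positive and at most $12-\frac76t^2$. Since $\mathbb E\|r_k\|^2\le R_k$ and $t\le1/10$,
$$
12(R_{k+1}-R_k)\le2\mathbb E\langle B_k,r_k\rangle-\tfrac76t^2R_k+\tfrac13Q_k+5t^8P_k+t^{10}.\tag{3.11}
$$
Add (3.10) and (3.11), and apply Lemma 3.1. $\square$

We now bound the primal movement by the decrease of the objective. The potential contains the term $\langle p_k,y_k\rangle$, so the dual error acts as a slowly changing linear perturbation of $g$.

**Lemma 3.5.** *We have $U_1=\mathcal O(1+\Delta)$, and for all $T\ge1$,*
$$
\begin{aligned}
\frac12\sum_{k=1}^T\alpha_kU_k\le{}&\Delta+\mathcal O(1)\\
&+\sum_{k=1}^T\Big(2\alpha_k^2U_k+\frac{\alpha_k}2E_k+13R_k+2Q_k+\frac{t_k^3}2P_k+3t_k^7\Big).
\end{aligned}\tag{3.12}
$$

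*Proof.* By (3.4), $\langle v_k,s_k\rangle\le-\|s_k\|^2/\alpha_k$. Also, $\|\nabla_xg(x_1,y)-\nabla_xg(z_1)\|\le2$ for every $y\in\mathcal Y$. Therefore
$$
-\Delta\le\Phi(x_2)-\Phi(x_1)\le-\frac{\|s_1\|^2}{\alpha_1}+(\|e_1\|+2)\|s_1\|+\frac12\|s_1\|^2.
$$
Since $\alpha_1=1/40000$, this gives $U_1=\mathcal O(1+\Delta)$.

Let $F_k=\mathbb E[g_k(z_k)+\langle p_k,y_k\rangle]$. Using concavity in $y$ and then smoothness in $x$,
$$
\begin{aligned}
g_k(z_{k+1})-g_k(z_k)&\le\langle w_k-p_k,r_k\rangle+\langle v_k-e_k,s_k\rangle+\|r_k\|\|s_k\|+\tfrac12\|s_k\|^2\\
&\le\langle w_k-p_k,r_k\rangle-\Big(\frac1{2\alpha_k}-1\Big)\|s_k\|^2+\frac{\alpha_k}2\|e_k\|^2+\tfrac12\|r_k\|^2.
\end{aligned}
$$
By (3.3), $g_{k+1}-g_k\le t_k^8/2$. By (3.8),
$$
\begin{aligned}
\mathbb E\langle p_{k+1},y_{k+1}\rangle&=(1-t_k^5)\,\mathbb E\langle p_k,y_{k+1}\rangle\\
&\le\mathbb E\langle p_k,y_k\rangle+\mathbb E\langle p_k,r_k\rangle+\tfrac12t_k^3P_k+\tfrac12t_k^7.
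\end{aligned}
$$
When these bounds are added, the terms $\langle p_k,r_k\rangle$ cancel:
$$
F_{k+1}-F_k\le\mathbb E\langle w_k,r_k\rangle-\Big(\frac{\alpha_k}2-\alpha_k^2\Big)U_k+\frac{\alpha_k}2E_k+\frac12R_k+\frac{t_k^3}2P_k+t_k^7.\tag{3.13}
$$

For $k\ge2$, Lemma 3.2 gives $\mathbb E\langle w_k,r_k\rangle\le12R_k$. For $k=1$, the $2$-smoothness of $g_1$ in $y$ gives
$$
F_1+\mathbb E\langle w_1,r_1\rangle\le\mathbb E\big[g_1(x_1,y_2)+\|r_1\|^2+\langle p_1,y_2\rangle\big]\le\Phi(x_1)+5.
$$

To bound $F_{T+1}$ from below, let $y\in\mathcal Y$. By concavity and (3.4),
$$
\begin{aligned}
g(x_{T+1},y)-g(z_{T+1})&\le\langle\nabla_yg(z_{T+1})-w_T+12r_T,\,y-y_{T+1}\rangle\\
&\le2(\|s_T\|+\|p_T\|+27).
\end{aligned}
$$
Since $\mathbb E\langle p_{T+1},y_{T+1}\rangle\ge-\mathbb E\|p_T\|$, Young's inequality yields
$$
F_{T+1}\ge\min_{\mathcal X}\Phi-\alpha_T^2U_T-P_T-\mathcal O(1).
$$
Finally, (3.6) implies $P_T\le1+2\sum_{k=1}^T(t_k^{10}+Q_k)$. Summing (3.13) over $k\le T$ and inserting these bounds gives (3.12). $\square$

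**Theorem 3.1.** *Run FORMDA with the parameters (3.1)–(3.2) and any $b\ge1$ on a problem in $\mathcal F(l,\Delta,M)$. Given $T\ge1$, choose $\hat k\in\{1,\dots,T\}$ independently of the run, with probabilities proportional to $t_k^3$. Then*
$$
\mathbb E\|\nabla\mathcal G^{\alpha_{\hat k},\beta}(z_{\hat k})\|^2\le C\,\frac{l\Delta+M^2+M^2\sum_{k=1}^Tt_k^7}{\sum_{k=1}^Tt_k^3},\tag{3.14}
$$
*where $C$ is an absolute constant. In particular:*

*(i) Let $0<\varepsilon\le M$ and $t_k=\max\{(k-1+10^6)^{-1/6},\,c_0\sqrt{\varepsilon/M}\}$, where $c_0>0$ is a small absolute constant. Then the right-hand side of (3.14) is at most $\varepsilon^2$ for some*
$$
T=\mathcal O\Big(\frac{(l\Delta+M^2)M^{3/2}}{\varepsilon^{7/2}}\Big).
$$

*(ii) If $t_k=(k-1+10^7)^{-1/7}$, then for every $T$ the right-hand side of (3.14) is $\mathcal O\big((l\Delta+M^2\ln(T+1))\,T^{-4/7}\big)$.*

*Proof.* All sums run over $1\le k\le T$. Put $\Sigma=1+\Delta+\sum t_k^7$ and
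$$
\mathsf U=\sum t_k^3U_k,\quad\mathsf E=\sum t_k^3E_k,\quad\mathsf P=\sum t_k^2P_k,\quad\mathsf R=\sum t_k^{-1}R_k,\quad\mathsf Q=\sum t_k^{-3}Q_k.
$$
For $j\in\{1,3\}$ and $k\ge2$, (3.1) gives $t_{k-1}^{-j}\ge t_k^{-j}(1-t_k^6)$. Summation by parts then shows that every nonnegative sequence $\{X_k\}$ satisfies
$$
\sum t_k^{-j}(X_k-X_{k+1})\le10^jX_1+\sum t_k^{6-j}X_k.\tag{3.15}
$$

Multiply (3.5) by $t_k^{-1}$ and (3.6) by $t_k^{-3}$, and sum. By (3.15) and $t_k\le1/10$,
$$
0.99\,\mathsf E\le4\mathsf R+0.04a^2\mathsf U+\mathcal O(\Sigma),\qquad0.9\,\mathsf P\le2\mathsf Q+\mathcal O(\Sigma).
$$
Hence
$$
\mathsf E\le5\mathsf R+a^2\mathsf U+\mathcal O(\Sigma),\qquad\mathsf P\le3\mathsf Q+\mathcal O(\Sigma).\tag{3.16}
$$

Next multiply (3.9) by $t_k^{-3}$ and sum. Since $t_k^{-3}\alpha_k=a$, the first term on the right telescopes to at most $aU_1=\mathcal O(\Sigma)$. Applying (3.15) to the second term, with $R_1\le4$, we get
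$$
\mathsf R+\tfrac23\mathsf Q\le0.0012\,\mathsf R+6a^2\mathsf U+0.02\,\mathsf E+0.005\,\mathsf P+\mathcal O(\Sigma).
$$
Inserting (3.16) gives $0.65(\mathsf R+\mathsf Q)\le6.02a^2\mathsf U+\mathcal O(\Sigma)$. Therefore
$$
\mathsf R+\mathsf Q\le10a^2\mathsf U+\mathcal O(\Sigma),\quad\mathsf E\le51a^2\mathsf U+\mathcal O(\Sigma),\quad\mathsf P\le30a^2\mathsf U+\mathcal O(\Sigma).\tag{3.17}
$$

By (3.12) and (3.17),
$$
\begin{aligned}
\frac a2\mathsf U&\le0.002a^2\mathsf U+\frac a2\mathsf E+1.3(\mathsf R+\mathsf Q)+0.05\,\mathsf P+\mathcal O(\Sigma)\\
&\le16a^2\mathsf U+\mathcal O(\Sigma).
\end{aligned}
$$
As $16a^2=0.4a$, we obtain $\mathsf U=\mathcal O(\Sigma)$. By (3.17), the same bound holds for $\mathsf R$, $\mathsf E$ and $\mathsf P$.

The projections are nonexpansive, so
$$
\|\nabla\mathcal G^{\alpha_k,\beta}(z_k)\|\le\|s_k\|/\alpha_k+\|e_k\|+12\|r_k\|+\|p_k\|+t_k^2.\tag{3.18}
$$
Squaring, multiplying by $t_k^3$ and summing gives $\sum t_k^3\,\mathbb E\|\nabla\mathcal G^{\alpha_k,\beta}(z_k)\|^2=\mathcal O(\Sigma)$. Undoing the rescaling proves (3.14).

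Both sequences in the statement satisfy (3.1), provided that $c_0\le1/10$. For (i), put $t_*=c_0\sqrt{\varepsilon/M}$. Then $\sum t_k^7\le\mathcal O(1)+Tt_*^7$ and $\sum t_k^3\ge Tt_*^3$. The right-hand side of (3.14) is thus
$$
\mathcal O\Big(\frac{l\Delta+M^2}{Tt_*^3}+c_0^4\varepsilon^2\Big),
$$
and it suffices to choose $c_0$ small and then $T$ as stated. For (ii), use $\sum t_k^7\le1+\ln T$ and $\sum t_k^3\ge10^{-3}T^{4/7}$. $\square$

**Remark 3.1.** Apply Theorem 2.1 with $2\varepsilon$ in place of $\varepsilon$. Within the sample budget of that theorem, any rule for selecting an iterate then has expected stationarity gap above $\varepsilon$. Hence, for $l\Delta\ge M^2$ and $\varepsilon\le10^{-9}M$, the best worst-case sample complexity of Algorithm 1 on $\mathcal F(l,\Delta,M)$ is
$$
\Theta\big(l\Delta M^{3/2}\varepsilon^{-7/2}\big).
$$
FORMDA attains it with one sample and two gradient evaluations per iteration.

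**Remark 3.2.** In [7], stationarity is measured by the distances from $-\nabla_xg$ and $\nabla_yg$ to the normal cones of $\mathcal X$ and $\mathcal Y$. By (3.4), the sum of these distances at $z_{k+1}$ is at most the right-hand side of (3.18) plus $2(\|s_k\|+\|r_k\|)$. So Theorem 3.1 also holds for that measure, at the point $z_{\hat k+1}$.

### 3.2 Nonsmooth Case

Zhang and Xu [1] also treat the problem
$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ g(x,y)+f(x)-h(y),\tag{3.19}
$$
where $f$ and $h$ are convex and continuous. Their algorithm FORMDA-NS replaces the two projections by the proximal maps of $\alpha_kf$ on $\mathcal X$ and of $\beta h$ on $\mathcal Y$. We make the same replacement in Definition 2.1, and in Definition 2.2 we take $\Phi(x)=f(x)+\max_{y\in\mathcal Y}\{g(x,y)-h(y)\}$.

**Theorem 3.2.** *With these conventions, and under Assumptions 2.1 and 2.2, Theorem 3.1 holds for FORMDA-NS on problem (3.19).*

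*Proof.* The conditions (3.4) become
$$
\begin{aligned}
\langle v_k+s_k/\alpha_k,\,x-x_{k+1}\rangle&\ge f(x_{k+1})-f(x),\\
\langle w_k-12r_k,\,y-y_{k+1}\rangle&\le h(y)-h(y_{k+1}).
\end{aligned}
$$
In Lemmas 3.2 and 3.5 and their proofs, make the following replacements for every index $k$:
$$
\langle v_k,s_k\rangle\ \to\ \langle v_k,s_k\rangle+f(x_{k+1})-f(x_k),\qquad\langle w_k,r_k\rangle\ \to\ \langle w_k,r_k\rangle-h(y_{k+1})+h(y_k).
$$
Both chains of inequalities in the proof of Lemma 3.2 remain valid, with the same outer terms.

Add $\mathbb E[f(x_k)-h(y_k)]$ to $F_k$. Then (3.13) holds with the replaced inner product, and the bound on $U_1$ is unchanged. In the estimate for $k=1$, the term $g_1(x_1,y_2)$ becomes $g_1(x_1,y_2)+f(x_1)-h(y_2)$, which is at most $\Phi(x_1)$. In the estimate for $F_{T+1}$, the left-hand side gains the term $h(y_{T+1})-h(y)$, and the new optimality condition gives the same upper bound. So Lemma 3.5 holds.

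Lemmas 3.1, 3.3 and 3.4 need no change, and (3.18) holds because proximal maps are nonexpansive. The proof of Theorem 3.1 now applies. $\square$

Since $f=h=0$ is allowed, Theorem 2.1 shows that the exponent $3.5$ is also optimal for FORMDA-NS with step sizes in the ranges of Algorithm 1.

## 4 Conclusions

For stochastic minimax problems with smooth concave samples, the best exponent that FORMDA can reach with step sizes bounded by the inverse smoothness constants is $3.5$, uniformly in the dimensions and the primal diameter. New parameters achieve this with batch size one. Neither adaptive parameters nor any other estimator allowed in Algorithm 1 can improve it. On the hard instance, the dual iterate must turn $\Theta(\varepsilon^{-3/2})$ times, and every turn costs $\Omega(\varepsilon^{-2})$ new samples. Our arguments do not decide whether the exponent for this family changes if the diameter of $\mathcal X$ is fixed or if much longer steps are allowed.
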